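# Invariant Graphon Networks on Graphs of All Sizes: Rates of Approximation and Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

*Invariant Graphon Networks* (IWNs) are a higher-order architecture for graphs of arbitrary size. Herbst and Jegelka (2025) proved that they are universal on $L^p$-compact sets of graphon-signals, and that they are transferable, with rate $(\log n)^{-1/2}$ for a class of two-layer analytic networks. We strengthen both theorems. First, IWNs of order $k$ approximate every function that is Lipschitz in cut distance to within $O(k^{-1/2})$, uniformly over graphs of all sizes. Second, IWNs of any order and depth with a Lipschitz activation transfer at the optimal rate $n^{-1/2}$ on every graphon-signal. This bound holds simultaneously for all networks with bounded weight norms and does not depend on the width. Finally, we show that IWNs are always cut-Lipschitz on simple graphs if and only if the activation is entire. For Lipschitz activations, the worst-case modulus of continuity is $(\log 1/\delta)^{-1+o(1)}$.

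## 1 Introduction

A graph neural network (GNN) can be evaluated on graphs much larger than those it was trained on. This raises two questions: which functions can one set of weights approximate across all sizes, and how quickly do the outputs stabilize as the size grows? For dense graphs, both can be studied through *graphons*. Message passing networks have received most of the attention (Ruiz et al., 2020; Keriven et al., 2020), and they are Lipschitz continuous in cut distance (Levie, 2023).

Higher-order models such as *Invariant Graph Networks* (IGNs; Maron et al., 2019) are harder to analyze. On sampled graphs they need not converge to their value on the graphon (Cai and Wang, 2022). The work closest to ours is that of Herbst and Jegelka (2025), who introduce IWNs and show that order $k$ suffices to match the $k$-WL test for graphons (Böker, 2023). They deduce universality on $\delta_p$-compact sets (their Corollary 4.8). That result has no rate, and no such set contains all finite graphs. They also prove that IWNs are transferable (Theorem 5.2), with rate $(\log n)^{-1/2}$ for two-layer networks with an analytic activation and weights limited by its radius of convergence (Theorem 5.4). They leave general, explicit, and tight transfer bounds as an open problem.

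Later work has approached these questions by changing the architecture or by treating other function classes. Levin et al. (2025) design a transferable variant of IGNs. Yao et al. (2026) prove qualitative universality in cut distance for an architecture that avoids pointwise activations of the graphon. Levin and Chandrasekaran (2026) obtain the sampling rate $n^{-1/2}$ for polynomial models, including homomorphism densities, and for transformers on sets. For general Lipschitz functions of their vertex-sampling metric, their rate is slower than any power of $n$. See also Tahmasebi and Weber (2026) on scaling laws for size generalization.

**Contributions.** We keep the IWN architecture unchanged. Our starting point is an explicit *limit network*, which describes what an IWN computes on large simple graphs. With it we prove the following.

- **Approximation.** Graphon-signals that $k$-WL cannot distinguish are at cut distance at most $(k-1)^{-1/2}$. Hence order-$k$ IWNs approximate cut-Lipschitz functions on *all* graphs with error $O(k^{-1/2})$ (Theorems 4.1 and 4.2).
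- **Transferability.** IWNs of every order and depth transfer at rate $n^{-1/2}$, with explicit constants and uniformly over the weights (Theorem 5.3). The dependence on $n$, on the signal range, and on the weight norm is optimal.
- **Cut distance.** We characterize the activations for which IWNs are cut-Lipschitz on graphs. For Lipschitz activations we determine the worst-case modulus of continuity up to $\log\log$ factors (Theorems 5.1 and 5.2).

## 2 Background

Write $[n]=\{1,\dots,n\}$, and fix $r>1$ throughout.

### 2.1 Graphon-Signals

The space $\mathcal{WS}_r$ consists of pairs $(W,f)$ of Borel functions, where $W:[0,1]^2\to[0,1]$ is symmetric and $f:[0,1]\to[-r,r]$. The cut norms are $\|W\|_\square=\sup_{A,A'}|\int_{A\times A'}W|$ and $\|f\|_\square=\sup_A|\int_Af|$. The **cut distance** is
$$\delta_\square((W,f),(V,g))=\inf_\varphi\big(\|W-V^\varphi\|_\square+\|f-g^\varphi\|_\square\big),$$
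where $\varphi$ ranges over measure preserving bijections, up to null sets.

A **finite graph-signal** is a simple graph with node features in $[-r,r]$, identified with its step functions. To sample $(G_n,\boldsymbol f_n)\sim\mathbb G_n(W,f)$, draw independent uniform points $X_1,\dots,X_n$, give node $i$ the feature $f(X_i)$, and join $i\ne j$ independently with probability $W(X_i,X_j)$.

For a multigraph $F$ and $\boldsymbol d\in\mathbb N_0^{V(F)}$, the **signal-weighted homomorphism density** is
$$t((F,\boldsymbol d),(W,f))=\int\prod_{i\in V(F)}f(x_i)^{d_i}\prod_{ij\in E(F)}W(x_i,x_j)\,dx .$$

We use two known facts.

**(F1)** Modulo distance zero, $(\mathcal{WS}_r,\delta_\square)$ is compact. Moreover, $\mathbb E\,\delta_\square((W,f),\mathbb G_n(W,f))\to0$ (Levie, 2023, Theorems 3.6 and 3.7).

**(F2)** For simple $F$, the densities are $\delta_\square$-continuous. Also, $\delta_\square((W,f),(V,g))$ is the minimum of $\|W^\varphi-V^\psi\|_\square+\|f^\varphi-g^\psi\|_\square$ over all measure preserving maps $\varphi,\psi$ (Herbst and Jegelka, 2025, Proposition C.1 and Theorem C.4).

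### 2.2 Invariant Graphon Networks

Let $k\ge2$, and let $\Gamma_k$ be the set of injections $\gamma:D_\gamma\to[k]$ with $D_\gamma\subseteq[k]$. Note that $|\Gamma_k|+1\le(k+1)^k$. The linear equivariant layers of order $k$ have the basis
$$(T_\gamma U)(x)=\int U(z)\,dz_{[k]\setminus D_\gamma},\qquad z_a=x_{\gamma(a)}\ \text{ for }a\in D_\gamma .$$
We regard tensors of lower order as $k$-tensors that are constant along the extra axes. Every basis operator between orders at most $k$ then becomes some $T_\gamma$, so the following description covers all IWNs of order at most $k$.

The **channels** of depth $0$ are $W(x_1,x_2)$ and $f(x_1)$. A channel of depth $s\ge 1$ is $h=\varrho(u)$, where
$$u=b+\sum_j a_jT_{\gamma_j}h_j \tag{1}$$
is a finite sum and the $h_j$ have depth $s-1$. An **$S$-layer IWN** $\mathcal N$ is an expression (1) in which every $h_j$ has depth $S-1$ and every $\gamma_j$ is the empty map.

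Let $\mathfrak F(k,S,B)$ be the class of such networks in which every expression (1) satisfies $|b|+\sum_j|a_j|\le B$. The widths are unrestricted.

The activation $\varrho$ is always assumed locally Lipschitz. In a fixed network, it is evaluated only on a bounded interval that does not depend on the input. We need one further fact.

**(F3)** If $\varrho$ is Lipschitz and non-polynomial, every linear combination of densities with patterns of treewidth at most $k-1$ is a uniform limit on $\mathcal{WS}_r$ of order-$k$ IWNs (Herbst and Jegelka, 2025, Theorem 4.6 and the proof of Corollary 4.8).

## 3 Limit Networks

In a sampled graph, a $k$-tuple of nodes sees its own $\binom k2$ edges exactly. It sees all other edges only through averages. We therefore keep the former as variables and work on
$$\Omega=[0,1]^k\times\{0,1\}^{\binom{[k]}2}.$$

**Definition 3.1 (Limit network).** Let $\omega=(x,e)\in\Omega$, and let $\xi=((\xi_a),(\xi_{ab}))$ be independent uniform variables. Define $\Phi_\gamma^W(\omega,\xi)=(z,e')$ by
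$$z_a=\begin{cases}x_{\gamma(a)}&a\in D_\gamma,\\ \xi_a&\text{otherwise,}\end{cases}\qquad e'_{ab}=\begin{cases}e_{\gamma(a)\gamma(b)}&a,b\in D_\gamma,\\ \mathbb 1\{\xi_{ab}<W(z_a,z_b)\}&\text{otherwise.}\end{cases}$$
Set $(\widehat T_\gamma U)(\omega)=\mathbb E_\xi\, U(\Phi^W_\gamma(\omega,\xi))$. The **limit network** $\widehat{\mathcal N}$ and its channels $\widehat h:\Omega\to\mathbb R$ arise from $\mathcal N$ by replacing the input $W(x_1,x_2)$ with $e_{12}$ and each $T_\gamma$ with $\widehat T_\gamma$.

With $W_1=W$ and $W_0=1-W$, this reads
$$(\widehat T_\gamma U)(x,e)=\sum_{e'}\int U(z,e')\prod_{\{a,b\}\not\subseteq D_\gamma}W_{e'_{ab}}(z_a,z_b)\,dz_{[k]\setminus D_\gamma},\tag{2}$$
where $z$ and $e'$ are prescribed on $D_\gamma$ as above. For example, $\mathcal N=\int\varrho(W)$ gives $\widehat{\mathcal N}=\int(\varrho(1)W+\varrho(0)(1-W))$.

The construction is related to the elimination of aggregations by Adam-Day et al. (2024) for Erdős–Rényi and block models. It also follows the suggestion of Herbst and Jegelka (2025, Appendix F.5) to treat edges as distributions.

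Define the **modulus of continuity** $\mathfrak m_{\mathcal N}(\delta)$ as the supremum of $|\mathcal N(G,\boldsymbol f)-\mathcal N(G',\boldsymbol f')|$ over finite graph-signals at cut distance less than $\delta$.

**Proposition 3.2.** *Every IWN $\mathcal N$ has the following properties.*

1. *$\widehat{\mathcal N}=\mathcal N$ on finite graph-signals.*
2. *$\mathcal N(\mathbb G_n(W,f))\to\widehat{\mathcal N}(W,f)$ in probability. In particular, $\widehat{\mathcal N}$ is invariant under measure preserving maps.*
3. *The modulus of continuity of $\widehat{\mathcal N}$ on all of $\mathcal{WS}_r$ equals $\mathfrak m_{\mathcal N}$.*

See Appendix A for the proof.

## 4 Expressivity of Invariant Graphon Networks

### 4.1 $k$-WL and Cut Distance

Suppose that two graphon-signals have the same densities for all patterns on $k$ nodes. The sampling lemma then bounds their distance by $O((\log k)^{-1/2})$. Patterns of bounded *treewidth* give much more.

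**Theorem 4.1 (Inverse counting for bounded treewidth).** *Let $k\ge3$. Suppose that $t((F,\boldsymbol d),(W,f))=t((F,\boldsymbol d),(V,g))$ for all simple $F$ of treewidth at most $k-1$ and all $\boldsymbol d$. Then*
$$\delta_\square((W,f),(V,g))\le\frac1{\sqrt{k-1}}.$$

The hypothesis holds for $k$-WL indistinguishable graphon-signals (Herbst and Jegelka, 2025, Theorem 3.4). The proof, in Appendix B.1, shows that these densities determine a spectral truncation of $W$ together with the signal. It uses the subdivision and anchoring ideas of Borgs et al. (2010) and the spectral view of regularity of Szegedy (2011), while keeping track of treewidth.

For finite graphs, the bound does not depend on their size $n$. Edit distance behaves differently. There, WL dimension $O(\varepsilon^{-1}\log n)$ separates graphs at distance $\varepsilon n^2$ (Dahan et al., 2026), and logarithmic dimension can be necessary (arXiv:2612.11574).

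### 4.2 Rates of Approximation

**Theorem 4.2 (Quantitative universality).** *Let $k\ge3$, let $\varrho$ be Lipschitz and non-polynomial, and let $\Psi:\mathcal{WS}_r\to\mathbb R$ be $\delta_\square$-continuous. Then*
$$\inf_{\mathcal N\text{ of order }k}\ \sup_{\mathcal{WS}_r}|\Psi-\widehat{\mathcal N}|\ \le\ \frac12\sup\Big\{|\Psi(W,f)-\Psi(V,g)|:\ \delta_\square((W,f),(V,g))\le\tfrac1{\sqrt{k-1}}\Big\}.$$
*In particular, if $\Psi$ is $1$-Lipschitz and $\varepsilon>0$, a single order-$k$ IWN satisfies*
$$|\Psi(G,\boldsymbol f)-\mathcal N(G,\boldsymbol f)|\le\frac1{2\sqrt{k-1}}+\varepsilon$$
*on all finite graph-signals of all sizes.*

See Appendix B.2 for the proof. Together with Theorem 5.2 below, this identifies the uniform closure of IWNs on finite graph-signals. It consists exactly of the uniformly $\delta_\square$-continuous functions.

A polynomial dependence on $k$ cannot be avoided, although our two exponents do not match (see Appendix B.3).

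**Proposition 4.3.** *There is $c>0$ with the following property. For infinitely many $k$, some $1$-Lipschitz $\Psi$ differs from each order-$k$ IWN by at least $c/k$ on some finite graph.*

## 5 Cut Distance and Transferability

### 5.1 Regularity in Cut Distance

Herbst and Jegelka (2025) obtain their transfer rate by proving that certain two-layer networks are cut-Lipschitz on graphs. The next two theorems show how far this property extends.

**Theorem 5.1 (Cut-Lipschitz activations).** *For a locally Lipschitz $\varrho$, the following are equivalent.*

1. *Every IWN with activation $\varrho$ is $\delta_\square$-Lipschitz on finite graph-signals.*
2. *This holds for every three-layer IWN of order $3$.*
3. *$\varrho$ is the restriction of an entire function.*

Thus GELU networks are cut-Lipschitz at every depth, whereas some sigmoid and softplus networks are not. The statement parallels the theorems of Helson et al. (1959) on functions that operate on Fourier transforms.

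**Theorem 5.2 (Modulus of continuity).** *Let $\mathcal N$ have $S$ layers. If $S\le2$, then $\mathfrak m_{\mathcal N}(\delta)=O(\delta)$. If $S\ge3$, then as $\delta\to0$,*
$$\mathfrak m_{\mathcal N}(\delta)=O\!\left(\frac{(\log\log1/\delta)^{S-3}}{\log1/\delta}\right).$$
*Conversely, there are three-layer IWNs of order $3$ with*

1. *$\mathfrak m_{\mathcal N}(\delta)=\Omega((\log1/\delta)^{-1})$, for a suitable $1$-Lipschitz activation;*
2. *$\mathfrak m_{\mathcal N}(\delta)=\Omega((\log1/\delta)^{-3/2})$, for ReLU.*

Both theorems are proved in Appendix C. In particular, ReLU networks need not be Hölder continuous with any exponent. Combining the modulus with a sampling lemma therefore cannot give a polynomial transfer rate, even when the samples converge polynomially fast in cut distance.

### 5.2 Transferability

Comparing the network directly with its limit avoids this obstacle.

**Theorem 5.3 (Uniform transferability at the optimal rate).** *Let $\varrho$ be $1$-Lipschitz with $\varrho(0)=0$, and let $B\ge1$ and $n\ge k\ge2$. For any $(W,f)\in\mathcal{WS}_r$ and $(G_n,\boldsymbol f_n)\sim\mathbb G_n(W,f)$, put*
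$$Z_n=\sup_{\mathcal N\in\mathfrak F(k,S,B)}\big|\mathcal N(G_n,\boldsymbol f_n)-\widehat{\mathcal N}(W,f)\big|.$$
*Then, for every $p\ge p_0:=S\log(2(k+1)^k)$,*
$$(\mathbb EZ_n^p)^{1/p}\le12\,S\,rB^S\sqrt{kp/n}.\tag{3}$$
*Consequently, for $n,m\ge k$,*
$$\mathbb E\sup_{\mathcal N\in\mathfrak F(k,S,B)}\big|\mathcal N(G_n,\boldsymbol f_n)-\mathcal N(G_m,\boldsymbol f_m)\big|\le12\,S\,rB^S\sqrt{kp_0}\,\big(n^{-1/2}+m^{-1/2}\big).$$

The proof is in Appendix D. It combines the block decomposition of Hoeffding (1963) with layerwise contraction (Bartlett and Mendelson, 2002), carried out inside a convex function as in Golowich et al. (2018). The key point is that the operators $\widehat T_\gamma$ do not increase worst-case Rademacher complexity.

By Markov's inequality, $Z_n\le33SrB^S\sqrt{k\max\{p_0,\log(1/\eta)\}/n}$ with probability at least $1-\eta$. Because the supremum is inside the expectation, the weights may be chosen after seeing $G_n$. A general $\Lambda$-Lipschitz activation with $\Lambda\ge1$ is covered by replacing $B$ with $B(\Lambda+|\varrho(0)|)$.

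**Optimality.** Take ReLU and $f=r\mathbb 1_{[0,1/2]}$. Some $\mathcal N\in\mathfrak F(k,S,B)$ computes $B^S\int f$ on nonnegative signals. With independent uniform signs $\sigma_i$,
$$\mathbb E|\mathcal N(G_n,\boldsymbol f_n)-\widehat{\mathcal N}(W,f)|=\frac{rB^S}{2n}\,\mathbb E\Big|\sum_{i\le n}\sigma_i\Big|\ge\frac{rB^S}{4\sqrt n}.$$
By Jensen's inequality, the same lower bound holds with an independent $\mathcal N(G_m,\boldsymbol f_m)$ in place of the limit. The bound in expectation is therefore tight up to a factor $O(S^{3/2}k\sqrt{\log k})$.

**Corollary 5.4 (Size generalization).** *Under the assumptions of Theorem 5.3, let $\varepsilon_n=12SrB^S\sqrt{kp_0/n}$.*

1. *If two networks in $\mathfrak F(k,S,B)$ differ by at most $\eta$ on all $n$-node graph-signals, they differ by at most $\eta+2\varepsilon_n$ on all finite graph-signals.*
2. *Fix a distribution of labeled graphon-signals $((W,f),y)$ and a $1$-Lipschitz loss $\ell(\cdot,y)$ with $|\ell(0,y)|\le1$. Let $\mathcal R_m$ be the expected loss on samples with $m\ge k$ nodes. Let $\mathcal R^{\rm emp}$ be the average loss on $L$ independent labeled samples with $n$ nodes. Then*
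$$\mathbb E\sup_{\mathcal N\in\mathfrak F(k,S,B)}|\mathcal R_m(\mathcal N)-\mathcal R^{\rm emp}(\mathcal N)|\le\varepsilon_n+\varepsilon_m+24\,rB^S\sqrt{p_0/L}.$$

Part 1 is an any-dimensional generalization bound in the sense of Levin and Chandrasekaran (2026), who prove the faster rate $n^{-1}$ in the polynomial case.

## 6 Conclusion

Standard IWNs are universal on graphs of all sizes, at a rate polynomial in their order. They transfer at the optimal rate $n^{-1/2}$, even though their modulus of continuity in cut distance can be logarithmic.

Three questions remain open. The best approximation exponent in $k$ lies between $1/2$ and $1$. The worst-case exponent of $\log(1/\delta)$ for ReLU lies between $1$ and $3/2$. Finally, Theorem 4.2 does not bound the depth or weights of the approximating network, which would be needed to combine it with Corollary 5.4 into a single learning rate.

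# Appendices

## A Limit Networks

*Proof of Proposition 3.2.* **(1)** Let $W$ be $\{0,1\}$-valued, and set $e(x)=(W(x_a,x_b))_{ab}$. The map $\Phi^W_\gamma$ almost surely sends $(x,e(x))$ to a point $(z,e(z))$. By induction on the depth, $\widehat h(x,e(x))=h(x)$ for every channel. Hence $\widehat{\mathcal N}=\mathcal N$.

**(2)** Make $\varrho$ constant on each side of a bounded interval that contains all preactivations of $\mathcal N$ and $\widehat{\mathcal N}$. Then normalize it and apply (3), whose proof does not use this proposition. Invariance follows because measure preserving maps do not change the law of $\mathbb G_n(W,f)$.

**(3)** One inequality follows from part 1. For the other, sample from two graphon-signals at distance less than $\delta$, and use part 2 and (F1). ∎

## B Expressivity

### B.1 Proof of Theorem 4.1

**Step 1: Truncation.** Let $T$ be the integral operator of $W$, with eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\dots$ and orthonormal eigenfunctions $\phi_i$. Cycles have treewidth $2$, and $t(C_l,W)=\sum_i\lambda_i^l$ for $l\ge3$. These moments determine the measure $\sum_i\lambda_i^4\delta_{\lambda_i}$. Thus $W$ and $V$ have the same nonzero eigenvalues, with multiplicities.

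Put $\theta=|\lambda_k|$, and let $q\le k-1$ be the number of eigenvalues of modulus greater than $\theta$. The constant kernel has rank one, so the Eckart–Young theorem gives
$$(k-1)\theta^2\le\sum_{i\ge2}\lambda_i^2\le\|W-\tfrac12\|_2^2\le\tfrac14 .$$
For $i\le q$, choose the bounded representative $\phi_i(x)=\lambda_i^{-1}\langle W(x,\cdot),\phi_i\rangle$. Set
$$W_*(x,y)=\sum_{i\le q}\lambda_i\phi_i(x)\phi_i(y),$$
and define $V_*$ in the same way. The cut norm is at most the operator norm, so
$$\|W-W_*\|_\square+\|V-V_*\|_\square\le2\theta\le(k-1)^{-1/2}.\tag{4}$$

**Step 2: Densities of the truncations.** The function $t^{-2}\mathbb 1\{|t|>\theta\}$, taken to be $0$ at $t=0$, is continuous on the common spectrum. Choose polynomials $p_n$ that converge to it uniformly there. Then
$$\langle W(x,\cdot),Tp_n(T)W(y,\cdot)\rangle\to W_*(x,y)$$
uniformly in $(x,y)$, including on the diagonal. The left side is a linear combination of the kernels $W^{(l)}(x,y)$, $l\ge3$, obtained by integrating along a path with $l$ edges from $x$ to $y$. The same coefficients work for $V$.

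Let $F$ be a multigraph, with loops allowed, of treewidth at most $k-1$. Replacing each edge and loop by a path or cycle of length at least $3$ gives a simple graph of treewidth at most $\max\{k-1,2\}=k-1$. Give the new nodes exponent $0$. Expanding the products and letting $n\to\infty$ yields
$$t((F,\boldsymbol d),(W_*,f))=t((F,\boldsymbol d),(V_*,g)).\tag{5}$$

**Step 3: Anchors.** For $z\in[0,1]^q$, set
$$M_z=(W_*(z_i,z_j))_{i,j\le q},\qquad v_z(x)=(W_*(z_i,x))_{i\le q},$$
and let $\mu_z$ be the law of $(f(x),v_z(x))$ for uniform $x$. Define $M'_z,v'_z,\mu'_z$ from $(V_*,g)$. If $q=0$, the matrices and vectors are empty and the argument below still applies.

For uniform $z$, the pair $(M_z,\mu_z)$ is a random element of a compact space, with the weak topology on measures. Consider the functions on this space of the form
$$(M,\mu)\mapsto P_0(M)\prod_{j=1}^J\int P_j\,d\mu,$$
where the $P_j$ are monomials. They span a unital algebra that separates points. The expectation of each is a density in (5), whose pattern has $q$ anchor nodes and $J$ further nodes joined only to anchors. Such a pattern has treewidth at most $q$. By Stone–Weierstrass, $(M_z,\mu_z)$ and $(M'_z,\mu'_z)$ have the same law.

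Write $E_z=(\phi_j(z_i))_{ij}$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$. Then $M_z=E_z\Lambda E_z^\top$ and $v_z(x)=E_z\Lambda(\phi_j(x))_j$. Orthonormality gives $\mathbb E(\det E_z)^2=q!$, so $M_z$ is invertible with positive probability. Whenever it is,
$$W_*(x,y)=v_z(x)^\top M_z^{-1}v_z(y),\tag{6}$$
and likewise for $V_*$. The ranges of the two random elements are analytic sets of full measure under the common law. Hence there are $z,z'$ such that $M_z=M'_{z'}$ is invertible and $\mu_z=\mu'_{z'}$.

**Step 4: Coupling.** Gluing along the common law $\mu_z$ gives a coupling of two uniform points $x,x'$ under which $(f(x),v_z(x))=(g(x'),v'_{z'}(x'))$ almost surely. Realize this coupling as the image of Lebesgue measure under a map $(\varphi,\psi):[0,1]\to[0,1]^2$. Both components are measure preserving, and $f^\varphi=g^\psi$ almost everywhere. By (6), also $W_*^\varphi=V_*^\psi$ almost everywhere. Pullbacks preserve the cut norm, so (F2) and (4) finish the proof. ∎

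### B.2 Proof of Theorem 4.2

Let $\eta$ be the claimed bound, and fix $\varepsilon>0$. Let $\pi$ map a graphon-signal to the sequence of its densities for all simple patterns of treewidth at most $k-1$. By (F1) and (F2), $\pi$ is continuous and its image $Q$ is compact and metrizable.

By Theorem 4.1, for each $y\in Q$ there is a number $c_y$ with $|\Psi-c_y|\le\eta$ on $\pi^{-1}(y)$. The set $\pi(\{|\Psi-c_y|\ge\eta+\varepsilon\})$ is compact and does not contain $y$. The complements of these sets form an open cover of $Q$. Take a finite subcover, indexed by points $y_j$, and a subordinate partition of unity $(\chi_j)$. Then $\psi=\sum_jc_{y_j}\chi_j$ satisfies $|\Psi-\psi\circ\pi|\le\eta+\varepsilon$.

By Stone–Weierstrass, $\psi\circ\pi$ is within $\varepsilon$ of a polynomial $P$ in the densities. Products of densities correspond to disjoint unions of patterns, which preserve the treewidth bound. Thus (F3) gives an order-$k$ IWN with $|\mathcal N-P|\le\varepsilon$. Evaluate this inequality on $\mathbb G_n(W,f)$ and let $n\to\infty$. Since $P$ is cut continuous, Proposition 3.2 gives $|\widehat{\mathcal N}-P|\le\varepsilon$ everywhere. Hence $|\Psi-\widehat{\mathcal N}|\le\eta+3\varepsilon$. ∎

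### B.3 Proof of Proposition 4.3

Let $\alpha$ denote the independence number, and let $C^k$ be first-order logic with counting and $k$ variables. Atserias and Dawar (2018, Corollary 18, with $\epsilon=1/16$) show that $n$-node graphs with $\alpha\ge n/4$ cannot be separated from those with $\alpha\le3n/16$ in $C^{k(n)}$ for any $k(n)=o(n)$. So for infinitely many $k$ there are $C^k$-equivalent graphs $G,H$ on $n=O(k)$ nodes with $\alpha(G)-\alpha(H)\ge n/16$.

Give both graphs the zero signal. Order-$k$ IGNs do not distinguish $C^k$-equivalent graphs (Geerts and Reutter, 2022), and an IWN acts as an IGN on $n$-node graphs. Thus every order-$k$ IWN agrees on $G$ and $H$.

The function
$$\Psi(W,f)=\sup_{A\subseteq[0,1]}\Big(\frac{2|A|}n-\int_{A\times A}W\Big)$$
is $1$-Lipschitz in $\delta_\square$. On an $n$-node graph it equals
$$\frac2{n^2}\max_{s\in[0,1]^n}\Big(\sum_is_i-\sum_{ij\in E}s_is_j\Big)=\frac{2\alpha}{n^2}.$$
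Indeed, the maximum is attained on $\{0,1\}^n$ by multilinearity, and removing an endpoint of a selected edge never lowers the objective. Hence $\Psi(G)-\Psi(H)\ge1/(8n)$, and the network errs by at least $1/(16n)$ on $G$ or on $H$. ∎

## C Regularity in Cut Distance

In this appendix, constants $C$ may depend on the network, on $\varrho$, and on $r$. They never depend on the input. Put $K=\binom k2$.

### C.1 Slices and Stability

By (2), $\widehat{\mathcal N}$ is continuous under $L^1$ convergence of $(W,f)$. Averaging over a regular grid does not increase cut norms, and it converges in $L^1$ as the grid is refined. For the upper bounds, we may therefore assume that all inputs are step functions on a common grid. Functions of two variables are then matrices, and their products are taken entrywise.

We use the tensor algebra norm (Varopoulos, 1967)
$$\|P\|_{\mathcal A}=\inf\Big\{\sum_j|c_j|:\ P(x,y)=\sum_jc_j\phi_j(x)\psi_j(y),\ |\phi_j|,|\psi_j|\le1\Big\},$$
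with complex scalars. It is submultiplicative, and $\|\operatorname{Re}P\|_{\mathcal A}\le\|P\|_{\mathcal A}$. Splitting $\phi_j$ and $\psi_j$ into the positive and negative parts of their real and imaginary parts gives
$$\Big|\int DP\Big|\le16\|D\|_\square\|P\|_{\mathcal A}\qquad\text{for real }D.\tag{7}$$

A **slice** of $U:\Omega\to\mathbb R$ is the matrix obtained by fixing $e$ and all but two coordinates of $x$. Call $U$ **$(\varepsilon,\Lambda)$-tame** if $\|U\|_\infty\le\Lambda$ and every slice is uniformly within $\varepsilon$ of a real matrix of $\mathcal A$-norm at most $\Lambda$. The channels of depth $0$ are $(0,r)$-tame.

**Lemma C.1.** *If $U$ is $(\varepsilon,\Lambda)$-tame, then $\widehat T_\gamma U$ is $(2^K\varepsilon,2^K\Lambda)$-tame.*

*Proof.* Consider a slice in the variables $x_a,x_b$. In (2), fix $e'$ and the integration variables. Each edge factor involves an integration variable, so it depends on at most one of $x_a,x_b$. The product of the edge factors therefore has $\mathcal A$-norm at most $1$. The factor $U(z,e')$ is either a slice of $U$ or a function of at most one of $x_a,x_b$ bounded by $\Lambda$. Now average over the integration variables and sum over $e'$. ∎

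**Lemma C.2.** *Suppose that all channels of $\widehat{\mathcal N}$ on $(W,f)$ are $(\varepsilon,\Lambda)$-tame, with $\Lambda\ge1$. If $\|W-V\|_\square+\|f-g\|_\square\le\delta$, then*
$$|\widehat{\mathcal N}(W,f)-\widehat{\mathcal N}(V,g)|\le C(\varepsilon+\Lambda\delta).$$

*Proof.* Let $\|U\|_1=\max_e\int|U(x,e)|\,dx$, and mark the two inputs by superscripts. We show by induction that $\|\widehat h^W-\widehat h^V\|_1\le C(\varepsilon+\Lambda\delta)$. At depth $0$ this follows from $\|f-g\|_1\le2\|f-g\|_\square$. For the step, write
$$\widehat T_\gamma^W\widehat h^W-\widehat T_\gamma^V\widehat h^V=\widehat T^V_\gamma(\widehat h^W-\widehat h^V)+(\widehat T^W_\gamma-\widehat T^V_\gamma)\widehat h^W .$$
By (2), the first term has norm at most $2^K\|\widehat h^W-\widehat h^V\|_1$.

For fixed $e$, the $L^1$ norm of the second term is its integral against a sign that depends only on $z_{D_\gamma}$. Telescoping the edge products in (2) expresses this as a sum of at most $K2^K$ integrals
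$$\pm\int(W-V)(z_a,z_b)\,\widehat h^W(z,e')\,\Theta(z)\,dz,\qquad\{a,b\}\not\subseteq D_\gamma.$$
Here $\Theta$ is the product of the sign and the other edge factors. None of these factors depends on both $z_a$ and $z_b$. After fixing the remaining coordinates, tameness and (7) bound each integral by $\varepsilon+16\Lambda\delta$. Linear combinations and $\varrho$ change the estimate only by constant factors. ∎

### C.2 Passing Through an Activation

The next lemma approximates a matrix at several scales and spends a high polynomial degree only on the coarse ones. This device is familiar from multilevel estimation; compare Sun et al. (2026) for nested expectations.

**Lemma C.3.** *Let $M\ge1$, and let $H$ be a real matrix with $\|H\|_\infty\le M$. Suppose that real matrices $P_j$, $j\ge1$, satisfy $\|H-P_j\|_\infty\le2^{-j}$ and $\|P_j\|_{\mathcal A}\le e^{c_j}$, where $0\le c_1\le c_2\le\dots$. Then for every $J\ge1$ there is a real matrix $Q$ with*
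$$\|\varrho(H)-Q\|_\infty\le C2^{-J},\qquad\log\|Q\|_{\mathcal A}\le C\sum_{j=1}^J(2^{J-j}+J)(c_j+j),$$
*where $C$ depends only on $M$ and $\varrho$.*

*Proof.* Extend $\varrho|_{[-M,M]}$ by reflection to a Lipschitz function of period $4M$,
$$\widetilde\varrho(t)=\sum_{\nu\in\mathbb Z}a_\nu e^{i\pi\nu t/(2M)},\qquad\sum_\nu|a_\nu|\le C.\tag{8}$$
Absolute convergence follows from $\widetilde\varrho'\in L^2$ and Cauchy–Schwarz. Convolution with a Jackson kernel gives a trigonometric polynomial of degree at most $2^J$ that is within $C2^{-J}$ of $\widetilde\varrho$. Its coefficients satisfy $|a'_\nu|\le|a_\nu|$.

Fix $|\nu|\le2^J$. Put $P_0=0$ and $Y_j=i\pi\nu(P_j-P_{j-1})/(2M)$. With $y_j=5\cdot2^{J-j}$ and $\Lambda_j=2^je^{c_j}$, we have
$$\|Y_j\|_\infty\le y_j,\qquad\|Y_j\|_{\mathcal A}\le y_j\Lambda_j .$$
Let $d_j=6y_j+2J$ and $\tau_j=\sum_{l<d_j}Y_j^l/l!$. Since $Y_j$ is purely imaginary,
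$$\|e^{Y_j}-\tau_j\|_\infty\le\frac{y_j^{d_j}}{d_j!}\le2^{-d_j}\le4^{-J},\qquad\|\tau_j\|_{\mathcal A}\le\Lambda_j^{d_j}e^{y_j}.$$
Thus $Q_\nu=\prod_{j\le J}\tau_j$ is within $(1+4^{-J})^J-1\le2^{-J}$ of $e^{i\pi\nu P_J/(2M)}$, and
$$\log\|Q_\nu\|_{\mathcal A}\le\sum_{j\le J}\big(y_j+d_j(c_j+j)\big).$$
Take $Q=\operatorname{Re}\sum_\nu a'_\nu Q_\nu$, and use $\|\varrho(H)-\widetilde\varrho(P_J)\|_\infty\le C2^{-J}$. ∎

### C.3 A Test Network

Write $W^{(2)}(x,y)=\int W(x,z)W(z,y)\,dz$ and $\varrho_0=\varrho-\varrho(0)$. Let $\zeta$ be uniform on $\{\pm1\}^d$, and put $\Sigma=\sum_i\zeta_i$. For a function $\phi$ on $\{\pm1\}^d$, let
$$\beta(\phi)=\max_{A\subseteq[d]}\Big|\mathbb E\Big[\phi(\zeta)\prod_{i\in A}\zeta_i\Big]\Big|.$$

**Lemma C.4.** *Suppose that $\varrho$ is not a polynomial of degree at most $2$, and let $R>0$. There is a three-layer IWN $\mathcal N_R$ of order $3$, which ignores the signal, with the following property. For all $d$, all $|b|\le2R$, and all $\phi:\{\pm1\}^d\to[-\frac12,\frac12]$, there are graphons $W,V$ with $\|W-V\|_\square\le\beta(\phi)$ and*
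$$\Big|\widehat{\mathcal N}_R(W)-\widehat{\mathcal N}_R(V)-\tfrac18\mathbb E\big[\phi(\zeta)\varrho_0(b+R\Sigma/d)\big]\Big|\le C_R\,\beta(\phi).$$

*Proof.* A continuous function whose third differences all vanish is a polynomial of degree at most $2$. So $\Delta_h^3\varrho(t)\ne0$ for some $t,h$. For bits $e_1,e_2,e_3$,
$$\sum_{A\subseteq[3]}(-1)^{3-|A|}\varrho\Big(t+h\sum_{i\in A}e_i\Big)=e_1e_2e_3\,\Delta_h^3\varrho(t).$$
Both $e_{12}e_{13}e_{23}$ and $e_{12}=e_{12}^3$ are therefore linear combinations of channels of depth $1$. By averaging over the third node, the second layer can form the preactivation $Re_{12}(16W^{(2)}(x_1,x_2)-3)$. Applying $\varrho$ and averaging gives
$$\widehat{\mathcal N}_R(W)=\varrho(0)+\int W\,\varrho_0\big(R(16W^{(2)}-3)\big).\tag{9}$$

Split $[0,1]$ into parts $I_1,\dots,I_4$ of measure $1/4$. Divide each of $I_1$ and $I_2$ into equal cells labeled by $\{\pm1\}^d$. Divide $I_3$ into equal cells labeled by $[d]\times\{\pm1\}$. Define a symmetric $V$ as follows:

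- $V=1/2$ on $I_1\times I_2$;
- $V(x,(i,\sigma))=\mathbb 1\{x_i=\sigma\}$ on $(I_1\cup I_2)\times I_3$;
- $V=1$ on $I_1\times I_4$, and $V=\frac12+\frac b{4R}$ on $I_2\times I_4$;
- $V=0$ on all remaining blocks.

Obtain $W$ by adding $\phi(x_1y_1,\dots,x_dy_d)$ on $I_1\times I_2$ and on its transpose. The eigenvalues of this convolution kernel on the cube are the Fourier coefficients of $\phi$. Hence $\|W-V\|_\square\le\beta(\phi)$.

On $I_1\times I_2$, direct counting gives $R(16V^{(2)}(x,y)-3)=b+R\langle x,y\rangle/d$. Therefore
$$\int(W-V)\,\varrho_0\big(R(16V^{(2)}-3)\big)=\tfrac18\mathbb E\big[\phi(\zeta)\varrho_0(b+R\Sigma/d)\big].$$
By (9), the remaining error is at most $C_R\|W^{(2)}-V^{(2)}\|_1$. Changing one factor at a time and testing against signs gives $\|W^{(2)}-V^{(2)}\|_1\le8\|W-V\|_\square$. ∎

### C.4 Proof of Theorem 5.1

**(3) ⇒ (1).** Let $\varrho(t)=\sum_l\alpha_lt^l$ be entire. Submultiplicativity gives $\|\varrho(H)\|_{\mathcal A}\le\sum_l|\alpha_l|\,\|H\|_{\mathcal A}^l$. By Lemma C.1 and induction, every channel is $(0,C)$-tame. Lemma C.2 and the invariance of $\widehat{\mathcal N}$ give the claim.

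**(1) ⇒ (2)** is immediate.

**(2) ⇒ (3).** We may assume that $\varrho$ is not a polynomial. Fix $R>0$. By Proposition 3.2, $\widehat{\mathcal N}_R$ is cut-Lipschitz. For $1\le l\le d$, apply Lemma C.4 to
$$\phi(\zeta)=\tfrac12\tbinom dl^{-1}\sum_{|A|=l}\prod_{i\in A}\zeta_i,\qquad\beta(\phi)=\tfrac12\tbinom dl^{-1}.$$
By symmetry of the coordinates,
$$\tbinom dl\,\big|\mathbb E[\zeta_1\cdots\zeta_l\,\varrho(b+R\Sigma/d)]\big|\le C'_R\qquad(|b|\le2R),\tag{10}$$
where $C'_R$ does not depend on $d$, $l$, or $b$.

Let $\varrho_\varepsilon$ be the convolution of $\varrho$ with a smooth probability density supported in $[-\varepsilon,\varepsilon]$, where $0<\varepsilon\le R$. It satisfies (10) for $|b|\le R$. With independent $U_i$ uniform on $[-1,1]$, the fundamental theorem of calculus gives
$$\mathbb E[\zeta_1\cdots\zeta_l\,\varrho_\varepsilon(b+R\Sigma/d)]=\Big(\frac Rd\Big)^l\,\mathbb E\,\varrho_\varepsilon^{(l)}\Big(b+\frac Rd\Big(\sum_{i\le l}U_i+\sum_{i>l}\zeta_i\Big)\Big).$$
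Letting $d\to\infty$ yields $|\varrho_\varepsilon^{(l)}(b)|\le C'_R\,l!\,R^{-l}$ for all $l\ge1$ and $|b|\le R$.

By Taylor's theorem, $\varrho_\varepsilon$ equals its Taylor series at $0$ on $(-R,R)$, and the coefficients are bounded by $C'_RR^{-l}$ for $l\ge1$. Let $\varepsilon\to0$ along a subsequence on which every coefficient converges. Then $\varrho$ itself is given by a power series on $(-R,R)$. Since $R$ was arbitrary, $\varrho$ is entire. ∎

### C.5 Proof of Theorem 5.2

**Upper bounds.** For fixed $e$, applying $\widehat T_\gamma$ to a channel of depth $0$ gives a function of at most one coordinate of $x$. Every slice of a first-layer preactivation thus has the form $u_1(x)+u_2(y)$. The exponentials in (8) of such a matrix have $\mathcal A$-norm $1$, so the channels of depth $1$ are $(0,C)$-tame. Lemma C.2 now settles the case $S\le2$.

We claim that for $s\ge2$ and every $J\ge1$, the channels of depth $s$ are
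$$\big(2^{-J},\ \exp(C2^JJ^{s-2})\big)\text{-tame}.$$
Apply Lemma C.1 and then Lemma C.3 to each slice, absorbing constant factors in the error by a shift of the index. For $s=2$ we may take $c_j=C$, and $\sum_{j\le J}(2^{J-j}+J)(C+j)=O(2^J)$. For the step from $s$ to $s+1$, take $c_j=C2^jj^{s-2}$. The sum in Lemma C.3 is then $O(2^JJ^{s-1})$. This proves the claim.

All channels have depth at most $S-1$, so Lemma C.2 gives
$$\mathfrak m_{\mathcal N}(\delta)\le C\big(2^{-J}+\delta\exp(C2^JJ^{S-3})\big).$$
Choose the largest $J$ with $C2^JJ^{S-3}\le\frac12\log(1/\delta)$. This yields the stated bound.

**Lower bounds.** We use $\mathcal N_1$ from Lemma C.4, together with Proposition 3.2(3). Since
$$e^{i\pi\Sigma/4}=2^{-d/2}\prod_{j\le d}(1+i\zeta_j),$$
both $\phi=\frac12\sin(\pi\Sigma/4)$ and $\phi=\frac12\cos(\pi\Sigma/4)$ satisfy $\beta(\phi)<2^{-d/2}$.

**(1)** For $j\ge1$, set $\varrho(t)=\frac4{\pi8^j}\sin(\pi8^jt/4)$ on $[2^{-j},2^{1-j}]$, and let $\varrho=0$ elsewhere. The pieces vanish at their endpoints, so $\varrho$ is $1$-Lipschitz.

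For $j\ge2$, take $d=8^j$, $b=3\cdot2^{-j-1}$, and $\phi=\frac12\sin(\pi\Sigma/4)$. By Hoeffding's inequality, $b+\Sigma/d$ leaves $[2^{-j},2^{1-j}]$ with probability at most $2\exp(-2^{j-3})=o(1/d)$. Otherwise $\varrho(b+\Sigma/d)=\frac4{\pi d}\sin(\pi\Sigma/4)$. Since $\mathbb E\sin^2(\pi\Sigma/4)=\frac12$,
$$\mathbb E[\phi\,\varrho(b+\Sigma/d)]=\frac{1+o(1)}{\pi d}.$$
Thus $\mathfrak m_{\mathcal N_1}(2^{-d/2})\ge c/d$ for all large $d=8^j$. Monotonicity of $\mathfrak m_{\mathcal N_1}$ extends the bound to all small $\delta$.

**(2)** Let $\varrho$ be ReLU. Take $b=0$, $\phi=\frac12\cos(\pi\Sigma/4)$, and an even $d\ge8$. Then $Y=\Sigma/2$ is an integer, and symmetry gives
$$\mathbb E[\phi\,\varrho(\Sigma/d)]=\frac1{2d}\,\mathbb E\big[|Y|\cos(\pi Y/2)\big].$$
Put $\psi(t)=\mathbb E\cos(tY)=\cos^d(t/2)\ge0$. Fejér's identity $|Y|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos tY}{1-\cos t}\,dt$ gives
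$$\mathbb E\big[|Y|\cos(\pi Y/2)\big]=\frac1{2\pi}\int_{-\pi}^\pi\frac{\psi(\frac\pi2)-\frac12\psi(\frac\pi2+t)-\frac12\psi(\frac\pi2-t)}{1-\cos t}\,dt .$$

We have $\psi''(t)=\frac d4\cos^{d-2}(t/2)\,(d\sin^2(t/2)-1)\ge0$ on $[\pi/4,3\pi/4]$. So the integrand is nonpositive for $|t|\le\pi/4$. On the rest of the interval, the term $\psi(\pi/2)$ contributes at most $4\cdot2^{-d/2}$. The other two terms are nonpositive, and they contribute at most $-cd^{-1/2}$ because $\psi(\pi/2-t)\ge7/8$ when $|t-\pi/2|\le d^{-1/2}$.

Hence $\mathfrak m_{\mathcal N_1}(2^{-d/2})\ge c'd^{-3/2}$ for all large even $d$. Monotonicity again finishes the proof. ∎

## D Transferability

Let $\mathcal H_s$ be the set of channels of depth $s$ in which all expressions (1) obey the bound $B$. By continuity in the weights, we may restrict to rational weights, so all suprema below are countable. For $h\in\mathcal H_s$, induction gives $|h|,|\widehat h|\le M_s:=rB^s$.

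Fix $p\ge p_0$, and write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Set $\kappa=(2(k+1)^k)^{1/p}$. Then $p\ge k\ge2$ and $\kappa^S\le e$. We repeatedly use
$$\Big\|\max_{j\le J}|Y_j|\Big\|_p\le J^{1/p}\max_{j\le J}\|Y_j\|_p.\tag{11}$$

We also use the contraction inequality (Ledoux and Talagrand, 1991, proof of Theorem 4.12). For a bounded set $A\subset\mathbb R^L$, independent uniform signs $\sigma_l$, and a convex nondecreasing $\Xi$, it states that
$$\mathbb E\,\Xi\Big(\sup_{t\in A}\sum_l\sigma_l\varrho(t_l)\Big)\le\mathbb E\,\Xi\Big(\sup_{t\in A}\sum_l\sigma_lt_l\Big).$$
Taking $\Xi(t)=\max\{t,0\}^p$ and using the symmetry of the signs gives
$$\Big\|\sup_{t\in A}\Big|\sum_l\sigma_l\varrho(t_l)\Big|\Big\|_p\le2^{1/p}\Big\|\sup_{t\in A}\Big|\sum_l\sigma_lt_l\Big|\Big\|_p.\tag{12}$$

### D.1 Rademacher Complexity of Limit Networks

**Lemma D.1.** *Let $(W_l,f_l)\in\mathcal{WS}_r$ and $\omega_l\in\Omega$ be arbitrary for $l\in[L]$. Write $\widehat h_l$ for the limit channel on input $(W_l,f_l)$. Then*
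$$\Big\|\sup_{h\in\mathcal H_s}\Big|\sum_{l}\sigma_l\widehat h_l(\omega_l)\Big|\Big\|_p\le\kappa^{s+1}M_s\sqrt{pL}.$$

*Proof.* For $s=0$ there are two channels. The claim follows from (11) and Khintchine's inequality $\|\sum_l\sigma_lt_l\|_p\le\sqrt p\,\|t\|_2$.

Let $s\ge1$. Use the same seed $\xi$ for every $l$ in Definition 3.1. Minkowski's inequality and the induction hypothesis give, for each $\gamma$,
$$\Big\|\sup_{h\in\mathcal H_{s-1}}\Big|\sum_l\sigma_l\widehat T_\gamma\widehat h_l(\omega_l)\Big|\Big\|_p\le\mathbb E_\xi\Big\|\sup_{h\in\mathcal H_{s-1}}\Big|\sum_l\sigma_l\widehat h_l(\Phi_\gamma^{W_l}(\omega_l,\xi))\Big|\Big\|_p\le\kappa^sM_{s-1}\sqrt{pL}.\tag{13}$$
For any preactivation (1), $|\sum_l\sigma_l\widehat u_l(\omega_l)|$ is at most $B$ times the maximum of $|\sum_l\sigma_l|$ and the $|\Gamma_k|$ suprema on the left of (13). This is a maximum of at most $(k+1)^k$ variables, each of which obeys the bound in (13). Apply (11) and then (12). ∎

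### D.2 Proof of Theorem 5.3

Let $(A_{ij})$ be the adjacency matrix of $G_n$. For $\boldsymbol i\in[n]^k$, let $h^G(\boldsymbol i)$ be the value of the channel $h$ on the corresponding cell of $(G_n,\boldsymbol f_n)$. If $\boldsymbol i$ has distinct entries, put
$$\omega_{\boldsymbol i}=\big((X_{i_a})_a,(A_{i_ai_b})_{ab}\big),\qquad\Delta_s=\Big\|\sup_{h\in\mathcal H_s}\big|h^G(\boldsymbol i)-\widehat h(\omega_{\boldsymbol i})\big|\Big\|_p .$$
By exchangeability, $\Delta_s$ does not depend on $\boldsymbol i$. Also $\Delta_0=0$.

Set $\tau=\sqrt{2kp/n}$. We claim that for every $\gamma$ and every $s\ge1$,
$$\Big\|\sup_{h\in\mathcal H_{s-1}}\big|T_\gamma h^G(\boldsymbol i)-\widehat T_\gamma\widehat h(\omega_{\boldsymbol i})\big|\Big\|_p\le\Delta_{s-1}+3\kappa^sM_{s-1}\tau.\tag{14}$$
The value $T_\gamma h^G(\boldsymbol i)$ is the average of $h^G$ over the set $\mathcal J$ of tuples $\boldsymbol j$ with $j_a=i_{\gamma(a)}$ for all $a\in D_\gamma$. Let $\mathcal J^*\subseteq\mathcal J$ consist of the tuples with distinct entries. We bound three errors.

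**Collisions.** A union bound gives
$$|\mathcal J\setminus\mathcal J^*|/|\mathcal J|\le\min\{1,\tbinom k2/n\}\le k/\sqrt{2n}.$$
Replacing $\mathcal J$ by $\mathcal J^*$ therefore changes the average by at most $2M_{s-1}k/\sqrt{2n}$. Since $k\le p$, this is at most $M_{s-1}\tau$.

**Earlier layers.** Replace $h^G(\boldsymbol j)$ by $\widehat h(\omega_{\boldsymbol j})$ in the average over $\mathcal J^*$. By Minkowski's inequality, this costs at most $\Delta_{s-1}$.

**Sampling.** Let $I=\{i_{\gamma(a)}:a\in D_\gamma\}$, and condition on the latent positions of these nodes and the edges among them. For $\boldsymbol j\in\mathcal J^*$, the conditional law of $\omega_{\boldsymbol j}$ is that of $\Phi^W_\gamma(\omega_{\boldsymbol i},\xi)$, which depends on $\omega_{\boldsymbol i}$ only through the conditioned data. So $\widehat h(\omega_{\boldsymbol j})$ has conditional mean $\widehat T_\gamma\widehat h(\omega_{\boldsymbol i})$.

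Let $q=k-|I|$. If $q=0$, there is no sampling error. Otherwise put $L=\lfloor n/k\rfloor\ge n/(2k)$. Since $Lq\le q+(L-1)k\le n-|I|$, every ordering of $[n]\setminus I$ begins with $L$ disjoint blocks of length $q$. Inserting these blocks into the free positions gives $\boldsymbol j_1,\dots,\boldsymbol j_L\in\mathcal J^*$. The average over $\mathcal J^*$ equals the average, over all orderings, of $L^{-1}\sum_l\widehat h(\omega_{\boldsymbol j_l})$.

For a fixed ordering, the $\omega_{\boldsymbol j_l}$ are conditionally independent and identically distributed, because they use disjoint sets of new positions and edges. Conditional symmetrization and Lemma D.1 give
$$\Big\|\sup_{h\in\mathcal H_{s-1}}\Big|\frac1L\sum_l\widehat h(\omega_{\boldsymbol j_l})-\widehat T_\gamma\widehat h(\omega_{\boldsymbol i})\Big|\Big\|_p\le2\kappa^sM_{s-1}\sqrt{p/L}\le2\kappa^sM_{s-1}\tau .$$
By Minkowski's inequality, this bound survives averaging over the orderings. Adding the three errors proves (14).

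Since $\varrho$ is $1$-Lipschitz and the biases cancel, (11) and (14) give
$$\Delta_s\le\kappa B\,(\Delta_{s-1}+3\kappa^sM_{s-1}\tau).$$
By induction, $\Delta_s\le3s\kappa^{s+1}M_s\tau$. The last layer uses only the empty map, so it needs no factor from (11). Therefore
$$\|Z_n\|_p\le B\,(\Delta_{S-1}+3\kappa^SM_{S-1}\tau)\le3S\kappa^SM_S\tau\le3\sqrt2\,e\,S\,rB^S\sqrt{kp/n}.$$
As $3\sqrt2\,e<12$, this proves (3). The bound for two sizes follows from the triangle inequality. ∎

### D.3 Proof of Corollary 5.4

**(1)** Sample $n$ nodes from the step graphon-signal of any finite graph-signal. By Proposition 3.2(1), the two networks differ on the original graph by at most $\eta+2Z_n$. Take expectations.

**(2)** Conditioning on $((W,f),y)$, Theorem 5.3 gives $\sup_{\mathcal N}|\mathcal R_m-\mathcal R_n|\le\varepsilon_n+\varepsilon_m$.

Next take $p=p_0$, and apply (13) to the training graphs with $s=S$ and the empty map. Together with Proposition 3.2(1), and after adding the bias term, this gives
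$$\mathbb E_\sigma\sup_{\mathcal N}\Big|\frac1L\sum_l\sigma_l\mathcal N(G^{(l)},\boldsymbol f^{(l)})\Big|\le2e\,rB^S\sqrt{p_0/L}.$$
Symmetrization, followed by contraction applied to $\ell(\cdot,y_l)-\ell(0,y_l)$, yields
$$\mathbb E\sup_{\mathcal N}|\mathcal R_n-\mathcal R^{\rm emp}|\le2L^{-1/2}+8e\,rB^S\sqrt{p_0/L}\le24\,rB^S\sqrt{p_0/L}.$$
Adding the two estimates completes the proof. ∎
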